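# Limits of the HS+TA Conjugate Gradient Method: Admissible Restart Weights and Sharp Sublinear Rates under Inexact Line Searches

Claude

*Autonomous unpublished manuscript*

**Abstract.** The HS+TA method of Alhawarat, Masmali, Masmali, Al-Baali and Ismail restarts along a direction that contains the previous step with weight $\mu=\|s\|/\|y\|$. We study how far its theory can be improved under the strong Wolfe conditions with parameters $\delta,\sigma$. Descent is guaranteed exactly when $\delta\le(1-\sigma)/(1+\sigma)$, and our other results assume that this inequality is strict. If $\mu$ is replaced by a nonnegative nondecreasing function $\varphi(\mu)$, global convergence under the usual assumptions holds if and only if $\liminf_{t\to\infty}\varphi(t)/t^2=0$. For HS+TA itself we prove the rate $O(1/k)$ on smooth convex functions with a bounded level set, and show that this exponent is best possible.

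The lower bounds hold, from open sets of starting points, for every line search that leaves at least a fixed fraction of the downhill slope. On one convex polynomial in two variables, HS+TA then needs $\Theta(\varepsilon^{-2/3})$ iterations to reach gradient norm $\varepsilon$. Steepest descent, or the same method with a bounded weight, needs $O(\log(1/\varepsilon))$. On quadratics with smallest eigenvalue $m\to0$ and condition number $1+m$, HS+TA needs $\Theta(1/m)$ iterations per digit.

**2020 Mathematics Subject Classifications:** 65K05, 90C30

**Key Words and Phrases:** Conjugate gradient method, Restart direction, Global convergence, Lower bound, Inexact line search

## 1. Introduction

Conjugate gradient (CG) methods minimize a smooth function $f:\mathbb R^n\to\mathbb R$ through the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad k=1,2,\dots \tag{1}$$

We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The step $\alpha_k>0$ satisfies the strong Wolfe–Powell (SWP) conditions

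$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|, \tag{2}$$

where $0<\delta<\frac12$ and $\delta<\sigma<1$.

Hestenes and Stiefel (HS) [7] chose $d_{k+1}=-g_{k+1}+\beta_{k+1}^{HS}d_k$ with

$$\beta_{k+1}^{HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}.$$

Powell [12] showed that this method can fail on nonconvex functions. Diao [5] recently obtained failure for all Wolfe constants, on a function with unbounded level sets. Gilbert and Nocedal [6] proved convergence when $\beta^{HS}$ is truncated at zero and sufficient descent holds.

Another remedy is to restart when consecutive gradients are far from orthogonal, following Powell [11]. Jiang et al. [8] restart along $-g_{k+1}$ plus a fixed multiple of a projection of $g_{k+1}$. Chan-Renous-Legoubin and Royer [3] obtain complexity bounds by restarting along $-g_{k+1}$ whenever the direction is poorly related to the gradient.

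Alhawarat et al. [1] use the unbounded parameter

$$\mu_{k+1}=\|s_k\|/\|y_k\|$$

of [2] as the weight of the projection. Their HS+TA method [1, Eqn. (12) with $\beta^{HS}$] is the case $\varphi(t)=t$ of the scheme $d_1=-g_1$,

$$d_{k+1}=\begin{cases}-g_{k+1}+\beta_{k+1}^{HS}d_k+\delta\dfrac{g_{k+1}^Ts_k}{\|s_k\|^2}s_k,&\text{if }\|g_{k+1}\|^2>|g_{k+1}^Tg_k|,\\[3mm]-g_{k+1}-\varphi(\mu_{k+1})\dfrac{g_{k+1}^Ts_k}{\|s_k\|^2}s_k,&\text{otherwise.}\end{cases} \tag{3}$$

Theorems 3.3 and 3.4 of [1] state descent for $\sigma<\frac13$, $\delta\le\frac{1-3\sigma}{1-\sigma}$, and convergence in the sense $\liminf\|g_k\|=0$. No rate is given.

We find the exact descent region (Section 2), the exact class of admissible nondecreasing weights (Section 3), and upper and lower bounds on the rate (Sections 4–6).

The closest slow examples known to us concern other methods with exact line searches. Powell [11] observed that the Fletcher–Reeves method preserves a bad angle on an isotropic quadratic. Das Gupta et al. [4] gave strongly convex examples on which the Polak–Ribière–Polyak and Fletcher–Reeves methods do no better than steepest descent. In our examples the restart itself creates the bad angle, and it turns linear convergence into sublinear convergence. We know of no earlier rate bound for HS+TA, or characterization of the admissible weights.

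## 2. The Method and the Descent Condition

Throughout, $\varphi:(0,\infty)\to[0,\infty)$ is nondecreasing. A *run* is a sequence satisfying Eqns. (1)–(3), stopped if $g_k=0$. The two branches of Eqn. (3) are called an *HS direction* and a *restart*. Put

$$u_k=\frac{d_k}{\|d_k\|},\quad \ell_k=\|s_k\|,\quad p_k=-g_k^Tu_k,\quad c_k=\frac{p_k}{\|g_k\|},\quad \rho_k=\frac{g_{k+1}^Td_k}{g_k^Td_k}.$$

Thus $c_k$ is the cosine of the angle between $d_k$ and $-g_k$, and $\rho_k$ is the relative error of the line search. For a descent direction, Eqn. (2) reads $f_k-f_{k+1}\ge\delta p_k\ell_k$ and $|\rho_k|\le\sigma$. Also,

$$g_{k+1}^Tu_k=-\rho_kp_k,\qquad u_k^Ty_k=(1-\rho_k)p_k>0. \tag{4}$$

An HS direction and a restart are, respectively,

$$d_{k+1}=-(I-\delta u_ku_k^T)g_{k+1}+\frac{g_{k+1}^Ty_k}{u_k^Ty_k}u_k, \tag{5}$$

$$d_{k+1}=-\big(I+\varphi(\mu_{k+1})u_ku_k^T\big)g_{k+1}=-g_{k+1}+\varphi(\mu_{k+1})\rho_kp_ku_k. \tag{6}$$

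We shall use the elementary inequality

$$\Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|\le\frac{2\|a-b\|}{\|a\|}\qquad(a,b\ne0). \tag{7}$$

**Theorem 2.1.** Let $\gamma=\frac{1-\sigma}{1+\sigma}-\delta$. If $\gamma\ge0$, every run satisfies $g_k^Td_k<-\gamma\|g_k\|^2$ whenever $g_k\ne0$. If $\gamma<0$, there are a smooth function on $\mathbb R^2$ with bounded level sets and two SWP steps after which $g_3^Td_3>0$.

**Proof.**

**Case 1: $\gamma\ge0$.** The first direction and all restarts satisfy $g^Td\le-\|g\|^2$. For an HS direction, the test in Eqn. (3) gives $0<g_{k+1}^Ty_k<2\|g_{k+1}\|^2$. Since $-\rho_k/(1-\rho_k)\le\sigma/(1+\sigma)$, induction gives

$$g_{k+1}^Td_{k+1}=-\|g_{k+1}\|^2+\delta(g_{k+1}^Tu_k)^2-\frac{\rho_k}{1-\rho_k}g_{k+1}^Ty_k<-\gamma\|g_{k+1}\|^2.$$

**Case 2: $\gamma<0$.** Prescribe $g_1=(-1,0)$ and $g_2=(0,M)$ with $M>0$. Then $\rho_1=0$, $d_2=(M^2,-M)$ and $p_2=M/\sqrt{M^2+1}$. Write $g_2=-p_2u_2+v$ with $v\perp u_2$, and prescribe

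$$g_3=\sigma p_2u_2+\sigma(1-\sigma)p_2^2\,v/\|v\|^2.$$

Then $\rho_2=-\sigma$ and $-g_3^Tg_2=\sigma^2p_2^2<\|g_3\|^2$, so $d_3$ is an HS direction. As $M\to\infty$, we have $\|g_3\|^2\to\sigma^2$ and $g_3^Ty_2\to2\sigma^2$. Hence $g_3^Td_3\to-\gamma\sigma^2>0$.

Fix a large $M$, take $\ell_1=\ell_2=1$, and choose values $f_1,f_2,f_3$ satisfying Eqn. (2). The three points are distinct, so these data are interpolated by a smooth function equal to $\|x\|^2$ outside a ball. ∎

**From now on we assume $\gamma>0$.** This covers the whole parameter range of [1, Theorem 3.3].

**Lemma 2.2.** If $d_{k+1}$ is an HS direction, then

$$c_{k+1}\ge\frac\gamma2\,\frac{u_k^Ty_k}{\|y_k\|},\qquad \|u_{k+1}-u_k\|\le\frac{2c_{k+1}}\gamma .$$

If it is a restart, then $c_{k+1}^2\ge1/(1+\varphi(\mu_{k+1}))$.

**Proof.** Theorem 2.1 gives $c_{k+1}\ge\gamma\|g_{k+1}\|/\|d_{k+1}\|$. In Eqn. (5), the first term has norm at most $\|g_{k+1}\|$, and the second is a positive multiple of $u_k$. Hence $\|d_{k+1}\|\le2\|g_{k+1}\|\|y_k\|/u_k^Ty_k$, which gives the first inequality. Eqn. (7) gives the second.

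A restart has the form $d=-Hg$ with $I\preceq H\preceq(1+\varphi)I$. Thus $\|d\|^2\le(1+\varphi)g^THg$ and $g^THg\ge\|g\|^2$, which give the last claim. ∎

## 3. Global Convergence Properties for Eqn. (3)

**Assumption 1.** The function $f$ is continuously differentiable, the level set $\Psi=\{x:f(x)\le f(x_1)\}$ is bounded, and $\nabla f$ is $L$-Lipschitz on a neighborhood of $\Psi$.

**Theorem 3.1.**

(i) If $\liminf_{t\to\infty}\varphi(t)/t^2=0$, then every infinite run under Assumption 1 satisfies $\liminf\|g_k\|=0$.

(ii) Otherwise, there are $f\in C^\infty(\mathbb R^2)$ satisfying Assumption 1 and an infinite run with $\inf_k\|g_k\|>0$.

**Proof of (i).** Suppose that $\inf\|g_k\|>0$. Since $(1-\sigma)p_k\le\|y_k\|\le L\ell_k$, summing $f_k-f_{k+1}\ge\delta p_k\ell_k$ gives Zoutendijk's condition [13], $\sum p_k^2<\infty$. Thus $P_k:=1/p_k\to\infty$.

Let $D$ be the diameter of $\Psi$, so that $\mu_{k+1}\le DP_k/(1-\sigma)$. By Lemma 2.2, there is a constant $K$ such that

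$$P_{k+1}\le K\ell_kP_k,\quad\|u_{k+1}-u_k\|\le K/P_{k+1}\qquad\text{for an HS direction}, \tag{8}$$

$$P_{k+1}\le K\sqrt{1+\varphi(KP_k)}\qquad\text{for a restart}. \tag{9}$$

Between restarts we use the slow-turning idea of Gilbert and Nocedal [6]. Fix an integer $N\ge2KD$, and $k_0$ such that $P_k\ge2KN$ for $k\ge k_0$.

Suppose that $k\ge k_0$ and that $d_{k+1},\dots,d_{k+N}$ are HS directions. Then $u_j^Tu_k\ge\frac12$ for $k\le j\le k+N$. Projecting $x_{k+N}-x_k$ on $u_k$ gives $\sum_{j=k}^{k+N-1}\ell_j\le2D$. Eqn. (8) and the arithmetic–geometric mean inequality now give

$$P_{k+N}\le(2KD/N)^NP_k\le P_k.$$

Consequently, any string of consecutive HS directions after $k_0$ increases $P$ by a factor of at most $M=\max\{1,KD\}^N$.

By hypothesis, there is $T\ge P_{k_0}$ with $K\sqrt{1+\varphi(KMT)}\le T$. Induction with Eqn. (9) shows that $P_k\le T$ at every restart after $k_0$, and that $P_k\le MT$ for all $k\ge k_0$. This contradicts $P_k\to\infty$.

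**Proof of (ii).** Multiplying $f$ by $\varepsilon>0$ has the same effect on the iterates as replacing $\varphi(t)$ by $\varphi(t/\varepsilon)$. We may therefore assume that $\varphi(t)\ge At^2$ for $t\ge1/A$, where $A$ is as large as we wish.

*Step 1: the start.* Let $\eta=\min\{\sigma,\frac1{100}\}$ and $\bar\rho=\min\{\sigma,\frac14\}$. Prescribe

$$x_1=(-2,0),\quad g_1=(-2/\eta,0),\quad x_2=(\tfrac32,0),\quad g_2=(\eta,1).$$

Then $|\rho_1|=\eta^2/2\le\sigma$ and $|g_2^Tg_1|=2\ge\|g_2\|^2$. So $d_2=-(\eta(1+\varphi(\mu_2)),1)$ is a restart, with $\mu_2\ge\eta$. Fix $A\ge128/\bar\rho$ so large that $p_2\le2\eta$ and $\|u_2+u_1\|\le\eta$.

*Step 2: the orbit.* For $k\ge2$, write $g_k=-p_ku_k+v_k$ with $v_k\perp u_k$. Let $x_{k+1}$ be the point of the search ray with first coordinate $(-1)^{k+1}(1+\frac1{k+1})$, and prescribe

$$g_{k+1}=(1-p_k)v_k+\bar\rho p_ku_k,$$

so that $\rho_k=-\bar\rho$. We show by induction that $x_{k+1}$ exists and that

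$$\|y_k\|\le3p_k,\qquad\|u_{k+1}+u_k\|\le p_k/8,\qquad p_{k+1}\le p_k/2. \tag{10}$$

The earlier instances of Eqn. (10) give $p_k\le2\eta$, $\|g_k-g_2\|\le12\eta$ and $\|(-1)^{k+1}u_k-u_1\|\le2\eta$. Hence $x_{k+1}$ exists, $2\le\ell_k\le4$, and $\frac12\le\|v_k\|\le2$.

From $y_k=p_k((1+\bar\rho)u_k-v_k)$ we obtain $\|y_k\|\le3p_k$ and $\|g_{k+1}\|\le2$. Moreover,

$$g_{k+1}^Tg_k-\|g_{k+1}\|^2=p_k(1-p_k)\|v_k\|^2-\bar\rho(1+\bar\rho)p_k^2>0,$$

so $d_{k+1}$ is a restart. Since $\mu_{k+1}\ge1/(2p_k)$, Eqns. (6) and (7) give

$$\|u_{k+1}+u_k\|\le\frac{2\|g_{k+1}\|}{\varphi(\mu_{k+1})\bar\rho p_k}\le\frac{16p_k}{A\bar\rho}\le\frac{p_k}8 .$$

Finally, $0<p_{k+1}\le\bar\rho p_k+2\|u_{k+1}+u_k\|\le p_k/2$. This proves Eqn. (10).

*Step 3: the function.* By Eqn. (10), $g_k=g_\infty+O(2^{-k})$ with $\|g_\infty-g_2\|\le12\eta$. Also,

$$g_\infty^Ts_k=-p_k\ell_k+O(2^{-k})=O(2^{-k}).$$

Hence some affine function $\Phi$ with gradient $g_\infty$ satisfies $\Phi(x_k)=O(2^{-k})$. The second coordinate of $g_\infty$ is nonzero, so the iterates are bounded.

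Put $f_k=\sum_{j\ge k}p_j\ell_j=O(2^{-k})$. These values satisfy Eqn. (2). Let $\chi$ be smooth, supported in the unit disc, and equal to $1$ near $0$. Define

$$f(x)=\Phi(x)+\sum_{k\ge1}\chi\big(10k^2(x-x_k)\big)\big[f_k-\Phi(x_k)+(g_k-g_\infty)^T(x-x_k)\big].$$

The supports are disjoint, because $\|x_j-x_k\|\ge1/(2k^2)$ for $j>k$. For each $i$, the $k$th term has $C^i$ norm $O(k^{2i}2^{-k})$. So $f$ is smooth and has the prescribed values and gradients. Blending $f$ into $\|x\|^2$ outside a ball containing the iterates gives Assumption 1. Along the run, $\|g_k\|\ge\frac12$. ∎

In particular, the weight $\mu^a$ with $a\ge0$ is admissible exactly when $a<2$.

## 4. Convergence Rate of HS+TA on Convex Functions

The telescoping of curvatures below is in the spirit of Powell's analysis of the BFGS method [10].

**Theorem 4.1.** Let $f\in C^2$ be convex with minimum value $f^*$. Suppose that, on $\Psi$,

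$$\nabla^2f\preceq LI,\qquad\|\nabla f\|^2\ge\omega(f-f^*)^{1+\nu},$$

where $\omega>0$ and $\nu\ge0$. Put $e_k=f_k-f^*$ and $\Lambda=\dfrac{\delta(1-\sigma)\gamma^2\omega}{4(1+L)}$. Then every run of HS+TA satisfies

$$e_{k+1}\le e_1\exp(-\Lambda k)\quad\text{if }\nu=0,\qquad e_{k+1}\le(\nu\Lambda k)^{-1/\nu}\quad\text{if }\nu>0.$$

**Proof.** Let $h_k=u_k^Ty_k/\ell_k\in(0,L]$ and $h_0=L$. We have $y_k=Hs_k$ for an averaged Hessian with $0\preceq H\preceq LI$. Hence $(u_k^Ty_k/\|y_k\|)^2\ge h_k/L$. Also $\mu_{k+1}\le1/h_k$.

In both branches, and trivially for $k=1$, Lemma 2.2 therefore gives $c_k^2\ge\gamma^2h_{k-1}/(4(1+L))$. Since $\ell_k\ge(1-\sigma)p_k/h_k$,

$$e_k-e_{k+1}\ge\delta p_k\ell_k\ge\Lambda\,e_k^{1+\nu}\,\frac{h_{k-1}}{h_k}.$$

We may assume $e_{k+1}>0$. Summation and the arithmetic–geometric mean inequality give

$$\int_{e_{k+1}}^{e_1}\frac{dt}{t^{1+\nu}}\ge\Lambda\sum_{j=1}^k\frac{h_{j-1}}{h_j}\ge\Lambda k\Big(\frac L{h_k}\Big)^{1/k}\ge\Lambda k.$$

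Both bounds follow. ∎

If $\Psi$ has finite diameter $D$, we may take $\nu=1$ and $\omega=D^{-2}$, which gives $e_k=O((1+L)D^2/k)$. If $f$ is $m$-strongly convex, we may take $\nu=0$ and $\omega=2m$, which gives $O((1+L)/m)$ iterations per digit.

## 5. Application on Convex Polynomials: Lower Bounds

For an even integer $q\ge2$, a number $m>0$ and $x=(\xi,\zeta)\in\mathbb R^2$, let

$$f(x)=\frac mq\|x\|^q+\frac{m^2}{2q-2}\,\xi^{2q-2},\qquad\lambda(x)=m\|x\|^{q-2}. \tag{11}$$

This polynomial is strictly convex, with minimizer $0$. Every sequence of errors $\rho_k\in[\delta,\sigma]$ is realized by SWP steps, because convexity gives $f_k-f_{k+1}\ge\rho_kp_k\ell_k$. The gradient is

$$\nabla f(x)=\lambda(x)x+E(x),$$

where

$$x^TE(x)\ge0,\qquad\|E(x)\|\le\lambda(x)^2\|x\|,\qquad\|E'(x)\|\le(2q-3)\lambda(x)^2. \tag{12}$$

Write $r_k=\|x_k\|$ and $\lambda_k=\lambda(x_k)$. In this section, $C$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $q,\delta,\sigma$ and the number $\rho_0$ below. The value of $C$ may change from line to line.

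**Lemma 5.1.** Let $\lambda_1\le\frac12$. For any descent directions with SWP steps on Eqn. (11), we have $\lambda_k\le2\lambda_1$, $\lambda_{k+1}\le2\lambda_k$, $r_{k+1}\le2r_k$, and

$$u_k^Ty_k\asymp\|y_k\|\asymp\lambda_k\ell_k,\qquad\ell_k\asymp c_kr_k,\qquad f_{k+1}\le(1-c_k^2/C)f_k. \tag{13}$$

**Proof.** At a point with $\|x\|=r$,

$$\frac{\lambda r^2}q\le f\le(1+\lambda)\frac{\lambda r^2}q,\qquad\lambda r\le\|\nabla f\|\le(1+\lambda)\lambda r. \tag{14}$$

Since $f_k$ decreases, $r_j^q\le(1+\lambda_k)r_k^q$ for $j\ge k$. This gives the first three claims.

On the segment $[x_k,x_{k+1}]$ we have $\lambda(x)I\preceq\nabla^2f(x)\preceq C\lambda_kI$. The segment has length at most $3r_k$, so $\|x\|\ge r_k/2$ on its first sixth. Integrating the Hessian gives the first relation in Eqn. (13). The second follows from Eqns. (4) and (14). The third follows from $f_k-f_{k+1}\ge\delta p_k\ell_k$. ∎

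**Corollary 5.2.** Let $\lambda_1\le\frac12$. Under every SWP line search, steepest descent and Eqn. (3) with bounded $\varphi$ satisfy $f_{k+1}\le\theta f_k$ on Eqn. (11). Here $\theta<1$ depends only on $q,\delta,\sigma$ and $\sup\varphi$.

**Proof.** By Lemma 2.2 and Eqn. (13), $c_k$ is bounded away from zero. Now apply the last relation in Eqn. (13). ∎

The next theorem shows that HS+TA behaves differently.

**Theorem 5.3.** Let $0<\rho_0\le\sigma$. There is $K=K(q,\delta,\sigma,\rho_0)$ with the following property. Suppose that $x_1=r_1(\cos\vartheta,\sin\vartheta)\ne0$ satisfies

$$|\cos^{2q-3}\vartheta\,\sin\vartheta|>K\sqrt{\lambda_1}. \tag{15}$$

Then every run of HS+TA on Eqn. (11) with $\rho_k\ge\rho_0$ for all $k$ is infinite, and all directions after the first are restarts. Moreover:

(i) If $q=2$, then $f_k\ge a\exp(-Cmk)$ for some $a>0$ independent of $k$.

(ii) If $q\ge4$, then, with constants that may also depend on $m$ and $x_1$,

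$$f_k=\Theta\big(k^{-q/(q-2)}\big),\qquad\|g_k\|=\Theta\big(k^{-(q-1)/(q-2)}\big),\qquad\sum_k\|s_k\|=\infty.$$

(iii) If $q\ge4$ and $\sigma<1-2/q$, there is an index $k_1$, independent of the run, such that (ii) still holds when $\rho_k\ge\rho_0$ for $k<k_1$ and only $|\rho_k|\ge\rho_0$ for $k\ge k_1$.

**Proof.** The idea is to follow the distance from the minimizer to the search line, which a restart barely changes.

Eqn. (15) implies $\lambda_1<K^{-2}$, so all $\lambda_k$ are small when $K$ is large. The run is infinite because $\rho_k\ne0$ implies $g_{k+1}\ne0$. By Lemmas 2.2 and 5.1,

$$\mu_{k+1}\asymp1/\lambda_k,\qquad c_k\ge\sqrt{\lambda_k}/C,\qquad\ell_k\ge\sqrt{\lambda_k}\,r_k/C. \tag{16}$$

*Step 1: an error $\rho_k\ge\rho_0$ forces a restart.* We have

$$-y_k=(\lambda_k-\lambda_{k+1})x_{k+1}-\lambda_ks_k+O(\lambda_k^2\ell_k).$$

Since $\|g_{k+1}\|\le Cp_k/c_k\le Cp_k/\sqrt{\lambda_k}$, it follows that

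$$g_{k+1}^Tg_k-\|g_{k+1}\|^2=(\lambda_k-\lambda_{k+1})\,g_{k+1}^Tx_{k+1}+\lambda_kp_k\ell_k\big(\rho_k+O(\sqrt{\lambda_k})\big). \tag{17}$$

Let $\rho_k\ge\rho_0$. Then $g_{k+1}^Tu_k<0$, so Eqns. (12) and (16) give $x_{k+1}^Tu_k\le\lambda_{k+1}r_{k+1}\le\ell_k/2$. Therefore

$$r_k^2-r_{k+1}^2=\ell_k(\ell_k-2x_{k+1}^Tu_k)\ge0 .$$

The first term on the right of Eqn. (17) is thus nonnegative, and the second is positive for large $K$. So $d_{k+1}$ is a restart.

*Step 2: the distance to the search line.* Let $\times$ denote the determinant of two vectors, and put

$$b_k=|x_k\times u_k|=|x_{k+1}\times u_k|.$$

Suppose that $d_{k+1}$ is a restart and $|\rho_k|\ge\rho_0$. By Eqn. (16),

$$t_k:=\frac{\|g_{k+1}\|}{\mu_{k+1}|\rho_k|p_k}\le\frac{C\lambda_k}{c_k}\le C\sqrt{\lambda_k}.$$

Eqns. (4) and (6) give

$$\|d_{k+1}\|^2=(\mu_{k+1}\rho_kp_k)^2\big(1+2/\mu_{k+1}+t_k^2\big).$$

Also $|x_{k+1}\times g_{k+1}|\le\lambda_{k+1}r_{k+1}\|g_{k+1}\|$, by Eqns. (12) and (14). Taking the determinant of Eqn. (6) with $x_{k+1}$, we obtain

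$$b_{k+1}\ge\frac{b_k-t_k\lambda_{k+1}r_{k+1}}{\sqrt{1+2/\mu_{k+1}+t_k^2}}\ge(1-C\lambda_k)b_k-C\lambda_k^{3/2}r_k. \tag{18}$$

*Step 3: $b_k$ becomes comparable to $r_k$.* Put $z_k=b_k/r_k$. Since $d_1=-g_1$, Eqn. (15) gives

$$z_1=\frac{\lambda_1^2r_1|\cos^{2q-3}\vartheta\sin\vartheta|}{\|g_1\|}\ge z_*:=\tfrac12K\lambda_1^{3/2}.$$

For large $K$ we have $z_*\le\frac14$.

If $z_k\le\frac12$, then $|x_k^Tu_k|\ge\frac{\sqrt3}2r_k$, and so $c_k\ge\frac12$. Eqns. (13) and (14) then give $r_{k+1}\le\kappa^2r_k$, for a constant $\kappa\in[\frac12,1)$ that serves for all large $K$.

If $z_k\ge z_*$, Eqn. (18) gives $b_{k+1}\ge(1-C\lambda_1-C/K)b_k\ge\kappa b_k$ for large $K$. Together with $r_{k+1}\le r_k$, these facts show that

$$z_*\le z_k\le\tfrac12\ \Rightarrow\ z_{k+1}\ge z_k/\kappa,\qquad z_k>\tfrac12\ \Rightarrow\ z_{k+1}\ge\tfrac14 .$$

Hence there is $k_0$, independent of the run, such that $z_k\ge\frac14$ for $k\ge k_0$ and $b_{k_0}\ge\kappa^{k_0}b_1$. For $k\ge k_0$, Eqn. (18) becomes

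$$b_{k+1}\ge(1-C\lambda_k)b_k,\qquad\lambda_k\le m(4b_k)^{q-2}. \tag{19}$$

*Step 4: the rates.* If $q=2$, then $\lambda_k=m$ and $f_k\ge mb_k^2/2$. So Eqn. (19) proves (i).

If $q\ge4$, Eqn. (19) gives $b_{k+1}^{2-q}\le b_k^{2-q}+Cm$. Therefore

$$r_k\ge b_k\ge\big((\kappa^{k_0}b_1)^{2-q}+Cmk\big)^{-1/(q-2)}\qquad(k\ge k_0). \tag{20}$$

By Eqn. (14), Theorem 4.1 applies with $\nu=1-2/q$ and gives the matching upper bound. Thus $r_k=\Theta(k^{-1/(q-2)})$, which yields the rates in (ii). By Eqn. (16), $\ell_k$ is at least a constant times $k^{-q/(2q-4)}$. This is not summable for $q\ge4$.

*Step 5: errors of either sign.* Let $q\ge4$ and $\sigma<1-2/q$. Suppose that $|\rho_k|\ge\rho_0$ and $c_k\le c_*$, where $c_*<\frac12$ is a small constant.

We have $\ell_k=O(c_kr_k)$ and $\lambda_k=O(c_k^2)$. Hence the ratios $r_{k+1}/r_k$, $\lambda_{k+1}/\lambda_k$ and $\|g_{k+1}\|/\|g_k\|$ are all $1+O(c_k)$. Eqns. (4) and (12) give

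$$r_k^2-r_{k+1}^2=-\ell_k(x_k+x_{k+1})^Tu_k=\frac{p_k\ell_k}{\lambda_k}\big(1+\rho_k+O(c_k)\big).$$

Furthermore,

$$\lambda_k-\lambda_{k+1}=\frac{(q-2)\lambda_k}{2r_k^2}(r_k^2-r_{k+1}^2)(1+O(c_k)),\qquad g_{k+1}^Tx_{k+1}=\lambda_kr_k^2(1+O(c_k)).$$

The right side of Eqn. (17) therefore equals

$$\tfrac12\lambda_kp_k\ell_k\big(q-2+q\rho_k+O(c_k)\big).$$

This is positive for small $c_*$, so $d_{k+1}$ is a restart. By Eqn. (7), $\|u_{k+1}-\operatorname{sign}(\rho_k)u_k\|\le2t_k$. Hence

$$c_{k+1}\le\sigma c_k(1+O(c_k))+C\sqrt{\lambda_k}\le c_*,$$

provided that $c_*$ is chosen small and then $K$ large.

Thus the condition $c_k\le c_*$ persists once it holds, whatever the signs of the errors. It implies $z_k>\frac12$, so Eqn. (19) persists too.

If $c_k>c_*$ for all $k_0\le k<k_1$, Eqn. (13) gives $f_{k_1}\le(1-c_*^2/C)^{k_1-k_0}f_1$. But Eqn. (20) is valid up to the index $k_1$, with constants independent of the run. For large $k_1$ these two bounds are incompatible. So $c_k\le c_*$ occurs before $k_1$, and (iii) follows. ∎

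For $q\ge4$, the open set in Eqn. (15) fills a fraction of the disc $\|x\|\le R$ that tends to $1$ as $R\to0$. For $q=2$, it contains all but a vanishing fraction of directions as $m\to0$. For the runs covered by Theorem 5.3, we draw three consequences.

1. On $\frac14(\xi^2+\zeta^2)^2+\frac16\xi^6$, HS+TA needs $\Theta(\varepsilon^{-2/3})$ iterations to reach $\|g_k\|\le\varepsilon$, and its path has infinite length. By Corollary 5.2, any bounded weight needs only $O(\log(1/\varepsilon))$ iterations. Part (iii) applies to the values $\delta=0.01$, $\sigma=0.1$ used in [1].

2. Since $q/(q-2)\to1$ as $q\to\infty$, the convex rate $O(1/k)$ cannot be replaced by $O(k^{-a})$ for any $a>1$, even for polynomials in two variables.

3. For $q=2$ the Hessian is $\operatorname{diag}(m+m^2,m)$. Theorems 4.1 and 5.3 give asymptotically $\Theta(1/m)$ iterations per digit. So HS+TA has no linear rate that depends only on the condition number.

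## 6. Application on Line Searches of Varying Accuracy

If the function is exactly quartic near its minimizer, the positive errors need not be bounded away from zero.

**Theorem 6.1.** Let $f\in C^2(\mathbb R^2)$ be convex and equal to $\|x\|^4/4$ on an open disc $B$ centered at $0$. Suppose that a run of HS+TA has $x_j\in B$, that $d_j$ is not parallel to $x_j$, and that $\rho_k>0$ for all $k\ge j$. Then there is $a>0$, depending on the run, such that

$$f_{k+1}\ge a\,S_k^{-2},\qquad S_k=\sum_{i=j}^k\rho_i^{-2}\qquad(k\ge j).$$

**Proof.** Here constants may depend on the run. From the index $j$ on, the iterates stay in $B$ and $r_k$ decreases. By Theorem 3.1, $r_k\to0$.

Define $b_k$ as before, and put $\tau_k=-x_k^Tu_k$ and $\tau_k'=-x_{k+1}^Tu_k$. Then

$$\rho_k=\frac{r_{k+1}^2\tau_k'}{r_k^2\tau_k},\qquad 0<\frac{\tau_k'}{\tau_k}\le\frac{r_{k+1}}{r_k}\le1,$$

and so $\rho_k\tau_k\le\tau_k'\le\sigma^{1/3}\tau_k$. Also $x_{k+1}^Tx_k=b_k^2+\tau_k\tau_k'\ge r_{k+1}^2$. Hence $g_{k+1}^Tg_k\ge\|g_{k+1}\|^2$, and $d_{k+1}$ is a restart.

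Let $\epsilon_k=1/\mu_{k+1}$. The Hessian argument of Lemma 5.1 gives $\epsilon_k\asymp r_k^2$. Lemma 2.2 then gives $\tau_k=c_kr_k\ge r_k^2/C$. Hence $\epsilon_k/\tau_k'\le C/\rho_k$.

By Eqn. (6), $d_{k+1}$ is a positive multiple of $\tau_k'u_k-\epsilon_kx_{k+1}$. Thus $b_{k+1}>0$. With $A_k=\tau_k/b_k$, direct calculation gives

$$A_{k+1}=(1+\epsilon_k)\frac{\tau_k'}{b_k}+\frac{\epsilon_kb_k}{\tau_k'},\qquad\frac1{b_{k+1}^2}=\frac{(1+\epsilon_k)^2}{b_k^2}+\Big(\frac{\epsilon_k}{\tau_k'}\Big)^2.$$

Fix $\kappa\in(\sigma^{1/3},1)$. Since $\epsilon_k\to0$, the first identity gives $A_{k+1}\le\kappa A_k+C/\rho_k$, after enlarging $C$ to cover finitely many indices. Minkowski's inequality then gives $\sum_{i=j}^kA_i^2\le CS_k$.

Since $\epsilon_k/b_k^2\le C(1+A_k^2)$, the second identity gives

$$b_{k+1}^{-2}\le b_k^{-2}+C(1+A_k^2+\rho_k^{-2}).$$

Summing, we obtain $b_{k+1}^{-2}\le CS_k$. Finally, $f_{k+1}\ge b_{k+1}^4/4$. ∎

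The hypothesis on $d_j$ can be met from the standard start by a convex perturbation away from the minimizer, a device also used in [9]. Choose $\sigma^{1/3}<R<\xi_1<1$ and a unit vector $x_1=(\xi_1,\zeta_1)$, and let

$$f(x)=\tfrac14\|x\|^4+\eta\max\{\xi-R,0\}^3,\qquad\rho_1=\sigma.$$

As $\eta\downarrow0$, we have $x_2\to\sigma^{1/3}x_1$. So for small $\eta>0$, $\|x_2\|<R$ and $d_2$ is a restart. Then $x_2\times d_2=\mu_2\sigma p_1\,(x_1\times u_1)\ne0$, and Theorem 6.1 applies with $j=2$.

In the setting of Theorem 6.1, linear convergence requires $\min_{j\le i\le k}\rho_i$ to be exponentially small in $k$. Uniformly random errors are not small enough. Let $\delta\le\frac14$. Then every $\rho_k\in(0,\sigma]$ gives an SWP step in $B$, since the mean of $(b^2+t^2)t$ over $[\tau',\tau]$ is at least a quarter of its value at $\tau$.

If each $\rho_i$ with $i\ge j$ is uniform on $(0,\sigma]$, then $\mathbb E\min\{1,\rho_i^{-2}/T\}\le2/(\sigma\sqrt T)$ for $T>0$. Hence $\sum_{i>j}\rho_i^{-2}/(i^2\log^3i)$ converges almost surely, and $S_k=O(k^2\log^3k)$. Therefore, almost surely,

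$$f_k=\Omega\big(k^{-4}(\log k)^{-6}\big).$$

## 7. Conclusion

The descent property in [1] extends to $\delta\le(1-\sigma)/(1+\sigma)$ and no further. When this inequality is strict, the convergence theorem extends to exactly those nondecreasing weights with $\liminf\varphi(t)/t^2=0$. The weight $\mu$ of HS+TA is admissible, but under SWP steps alone it cannot guarantee a power of $k$ better than $1/k$ on convex functions. On the polynomials of Section 5, capping the weight restores linear convergence.

The lower bounds rely on inexact steps. After an exact step, the restart is the steepest descent direction, so our results do not conflict with good performance under very accurate line searches. We have not determined whether the factor $1+L$ in Theorem 4.1 is sharp for large $L$, or whether the exponent $4$ for random errors is attained.

## References

[1] A. Alhawarat, S. Masmali, I. Masmali, M. Al-Baali, and S. Ismail. A modified conjugate gradient method with Taylor approximation: Applications in electric circuits and image restoration. *European Journal of Pure and Applied Mathematics*, 18(1):5639, 2025.

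[2] A. Alhawarat, Z. Salleh, M. Mamat, and M. Rivaie. An efficient modified Polak–Ribière–Polyak conjugate gradient method with global convergence properties. *Optimization Methods and Software*, 32(6):1299–1312, 2017.

[3] R. Chan-Renous-Legoubin and C. W. Royer. A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression. *EURO Journal on Computational Optimization*, 10:100044, 2022.

[4] S. Das Gupta, R. M. Freund, X. A. Sun, and A. Taylor. Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530, 2023.

[5] R. Diao. Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686, 2026.

[6] J. C. Gilbert and J. Nocedal. Global convergence properties of conjugate gradient methods for optimization. *SIAM Journal on Optimization*, 2(1):21–42, 1992.

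[7] M. R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. *Journal of Research of the National Bureau of Standards*, 49(6):409–436, 1952.

[8] X. Jiang, J. Jian, D. Song, and P. Liu. An improved Polak–Ribière–Polyak conjugate gradient method with an efficient restart direction. *Computational and Applied Mathematics*, 40, 2021.

[9] I. Kuruzov, I. Dorofeev, and A. Gasnikov. Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727, 2026.

[10] M. J. D. Powell. Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In *Nonlinear Programming*, SIAM–AMS Proceedings 9, pages 53–72, 1976.

[11] M. J. D. Powell. Restart procedures for the conjugate gradient method. *Mathematical Programming*, 12:241–254, 1977.

[12] M. J. D. Powell. Nonconvex minimization calculations and the conjugate gradient method. In *Numerical Analysis*, pages 122–141. Springer, 1984.

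[13] G. Zoutendijk. Nonlinear programming, computational methods. In *Integer and Nonlinear Programming*, pages 37–86, 1970.
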